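\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\title{\textbf{The Limits of Anticipation: Tight Bounds for Subgoal Planning with a Noisy Critic}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\state}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\maketitle

\begin{abstract}
Reinforcement Learning with Anticipation (Yu, 2025) selects subgoals from a learned critic, and its guarantee charges $3\epsilon_V$ for each of $M$ subgoals, where $\epsilon_V$ is the largest error of the critic. We determine how far this charge can be reduced when the errors are independent. In any deterministic environment with Gaussian critic errors, a distance $\ell\gtrsim\epsilon_V^{2/3}$ can be recovered from the critic alone to within $O(\epsilon_V/\sqrt{\ell})$, so longer distances are easier to recover. For subgoals at most $K$ steps apart, the minimax excess cost then has three regimes. No valid plan can be found when $K\lesssim\epsilon_V^{2/3}$, an exactly optimal plan can be found when $K\gtrsim\epsilon_V^2$, and in between the excess is $\Theta(M\epsilon_V/\sqrt K)$. The upper bounds extend to stochastic environments in which the task has a deterministic optimal route. For that class we prove a computational barrier: with bounded independent errors, and assuming the planted clique conjecture, the best polynomial-time excess is $(1+o(1))M\epsilon_V$, even where quasi-polynomial time achieves zero.
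\end{abstract}

\section{Introduction}

A hierarchical agent reaches a distant goal through a sequence of nearby subgoals, and it often chooses them by consulting a learned value function. Reinforcement Learning with Anticipation (RLA), proposed by Yu \cite{yu}, makes this the only source of high-level supervision. Its anticipation model is trained to output a state that, according to the critic, lies on a shortest path to the goal. Theorem 2 of \cite{yu} states that an agent using $M$ such subgoals exceeds the optimal cost by at most
\begin{equation}
\label{eq:yu}
M(\epsilon_\pi+3\epsilon_V+\epsilon_\psi),
\end{equation}
where $\epsilon_V$ bounds the error of the critic, $\epsilon_\psi$ the anticipation loss, and $\epsilon_\pi$ the sub-optimality of the low-level policy. Better optimization and better control address the terms $\epsilon_\psi$ and $\epsilon_\pi$. The term $\epsilon_V$ reflects the information available to the planner. Must every subgoal pay for it?

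If the errors are adversarial, it must (Section \ref{sec:discussion}). If they are independent, one might expect them to cancel and leave a total of order $\sqrt M\epsilon_V$. However, a planner prefers the subgoals that look best, and so it collects the most optimistic errors. A cure by averaging is not obvious either. Methods for denoising distances typically average over many points close to a given one \cite{filn,fmr,hjm2}, and a discrete environment with irreversible actions need not contain any two states with similar values.

We show that the identity behind RLA supplies a different kind of redundancy. A shortest path of length $\ell$ contains $\ell-1$ waypoints, and each of them splits the same distance into two other entries of the critic. Averaging over the waypoints would divide the error by about $\sqrt\ell$. The difficulty is that the path is unknown, and a search through exponentially many candidates for it overfits the noise. Our main construction reduces the search to a quadratic number of candidates, without reading any entry that is later used to score them.

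This leads to matching upper and lower bounds. Suppose that the errors are Gaussian, that the task has length $L$, and that consecutive subgoals must be within $K$ steps. With $M=L/K$, the minimax excess cost in large deterministic environments is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Subgoal range & Minimax excess cost\\
\hline
$K\lesssim\epsilon_V^{2/3}$ & no valid plan can be found\\
$\epsilon_V^{2/3}\lesssim K\lesssim\epsilon_V^{2}$ & $\Theta(M\epsilon_V/\sqrt K)$\\
$K\gtrsim\epsilon_V^{2}$ & zero\\
\hline
\end{tabular}
\end{center}
There is thus no square-root law in $M$. The accumulation is linear up to a threshold and vanishes beyond it. Planning also remains possible when the critic's errors are much larger than the distance to the next subgoal.

Our planner is not a polynomial-time algorithm, and we show that this is inherent in the class of tasks it solves. For bounded errors, a simple graph search pays $(1+o(1))M\epsilon_V$, and any constant-factor improvement in polynomial time would refute the planted clique conjecture.

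Section 2 fixes the model, Section 3 describes the planner, and Section 4 contains the theorems and proofs. Section 5 compares them with earlier work.

\section{Preliminaries and Problem Setting}

\subsection{Environments and routes}
We consider a communicating goal-conditioned Markov decision process (GMDP) with a set $\state$ of $N\ge3$ states, in which every step costs one. Let $d(u,v)=-V^*(u,v)$ be the least expected time to reach $v$ from $u$. Then $d(u,u)=0$, $d(u,v)\ge1$ for $u\ne v$, and concatenating policies gives
\[
d(u,v)\le d(u,x)+d(x,v).
\]
We do not assume that $d$ is symmetric.

A \emph{route} of length $L$ from $s$ to $g$ is a sequence $s=x_0,\dots,x_L=g$ with $d(x_i,x_j)=j-i$ for all $i\le j$. In a deterministic environment every shortest path is a route, so every task has one. A deterministic environment is \emph{reversible} if its transition graph is undirected.

\subsection{Critics and planners}
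We write the critic $V_\omega$ as a table of estimated distances,
\[
D(u,v)=-V_\omega(u,v)=d(u,v)+\xi(u,v),\qquad \xi(u,u)=0.
\]
The hypothesis on the critic in \cite{yu} is that $|\xi(u,v)|\le\epsilon_V$ for all pairs.

A \emph{planner} is a possibly randomized rule that receives $D$, a task $(s,g)$ and the numerical parameters of the problem, and returns a \emph{plan} $s=z_0,z_1,\dots,z_m=g$. Like the anticipation loss, it learns about the environment only through the critic. Iterating an anticipation model, $z_{i+1}=\phi(z_i,g)$, is one way to produce a plan.

\subsection{The excess cost of a plan}
Let the integer $K\ge1$ be the range of the low-level policy. We call $(z_i,z_{i+1})$ a \emph{hop}, and we call the plan \emph{admissible} if $d(z_i,z_{i+1})\le K$ for every hop. The \emph{excess} of the plan is
\[
\sum_{i=0}^{m-1}d(z_i,z_{i+1})-d(s,g).
\]
As in the proof of \eqref{eq:yu}, each subgoal is reached before the next is pursued. The excess is then the extra cost under a perfect low-level policy, and a lower bound on the extra cost under any other. For a task with $d(s,g)=L$ we put $M=L/K$. Every admissible plan has at least $M$ hops.

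\section{Framework of Anticipation with Waypoint Sets}

The planner first replaces $D$ by a more accurate, pessimistic table $U$. It then searches for a shortest plan under $U$.

\subsection{Waypoint sets}
For a function $f$ on pairs of states and nonempty sets $A,B$, write
\[
f(A,B)=\frac1{|A||B|}\sum_{a\in A}\sum_{b\in B}f(a,b),
\]
and identify a state with the corresponding singleton. If $f$ satisfies the triangle inequality, averaging gives $f(A,C)\le f(A,B)+f(B,C)$. An \emph{$r$-set} is a set of $r$ states.

For $u\ne v$ and $1\le r\le N-2$, define the \emph{set detour}
\begin{equation}
\label{eq:detour}
\delta_r(u,v)=\min_{A_1,\dots,A_5}\Big[d(u,A_1)+\sum_{i=1}^4d(A_i,A_{i+1})+d(A_5,v)\Big]-d(u,v),
\end{equation}
where the $A_i$ range over $r$-sets of $\state\setminus\{u,v\}$, not necessarily disjoint. It is nonnegative. It is zero whenever there is a route from $u$ to $v$ of length at least $5r+1$: take five consecutive blocks of interior states of the route, and the sum telescopes.

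\subsection{Denoising procedure: proposing and scoring}
For a fixed $r$-set $X$ of true waypoints, $D(u,X)+D(X,v)$ estimates $d(u,v)$ with noise reduced by a factor of order $\sqrt r$. Minimizing this quantity over all $r$-sets would forfeit the gain, because the minimum would pick out states with unusually negative errors.

We therefore separate proposing from scoring. To propose, we delete $u$ and $v$ and fit a table $q$ that obeys the triangle inequality and agrees with $D$ on all $r\times r$ averages. For each remaining pair $(a,b)$, we collect the $r$ states with the smallest anticipation detour under $q$. The entries $D(u,\cdot)$ and $D(\cdot,v)$ are used only afterwards, to score these sets.

\subsection{Planning procedure: search on the denoised table}
For any table $U$ that is positive off the diagonal, let $\textsc{Search}(U)$ return a shortest path from $s$ to $g$ in the directed graph with edges $\{(u,v):u\ne v,\ U(u,v)\le K\}$ and weights $U$. If $U$ is not positive or there is no path, the output is arbitrary. A shortest-path tree toward $g$ stores these plans as an anticipation model $\phi(\cdot,g)$.

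\begin{algorithm}[ht]
\caption{Denoising a critic with waypoint sets}
\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} table $D$, set size $r$, tolerance $\eta$.
\For{each ordered pair $u\ne v$}
\State Let $\state'=\state\setminus\{u,v\}$.
\State Find $q:\state'\times\state'\to[0,\infty)$ satisfying the triangle inequality and
\Statex \hspace{4em} $|q(A,B)-D(A,B)|\le\eta$ for all $r$-sets $A,B\subseteq\state'$.
\State If there is no such $q$, set $U(u,v)=\infty$ and go to the next pair.
\For{each $a,b\in\state'$}
\State Let $X_{ab}$ be the $r$ states $x\in\state'$ with the smallest $q(a,x)+q(x,b)-q(a,b)$.
\EndFor
\State Set $U(u,v)=2\eta+\min_{a,b}\,[D(u,X_{ab})+D(X_{ab},v)]$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:main}, the choice of $q$ and all tie-breaking follow a fixed rule that reads $D$ only on $\state'\times\state'$. Finding $q$ is a linear program with $N^{O(r)}$ constraints. The running time is therefore $N^{O(r)}$ for inputs of polynomial bit length.

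\section{Theoretical Analysis}

We prove the upper bounds first, then a lower bound for all planners, and finally a sharp bound for polynomial-time planners. Absolute constants in the first two parts are not optimized.

\subsection{Independent critic errors}

\begin{assumption}[Independent Errors]
\label{ass:noise}
The errors $\xi(u,v)$ are independent and, for some $\sigma>0$, satisfy $\E\exp(\lambda\xi(u,v))\le\exp(\lambda^2\sigma^2/2)$ for all real $\lambda$.
\end{assumption}

The errors need not be identically distributed. For fixed coefficients $w_i$ and errors $\xi_i$ at distinct entries, the Chernoff bound gives
\begin{equation}
\label{eq:chernoff}
\Prob\Big(\Big|\sum_iw_i\xi_i\Big|>t\Big)\le2\exp\Big(-\frac{t^2}{2\sigma^2\sum_iw_i^2}\Big).
\end{equation}
We measure the noise by
\[
\epsilon=3\sigma\sqrt{\ln N}.
\]
With high probability the hypothesis of \cite{yu} holds with $\epsilon_V=\epsilon$. For Gaussian errors of variance $\sigma^2$, the largest error is $(2+o(1))\sigma\sqrt{\ln N}$, so $\epsilon$ and the best possible $\epsilon_V$ have the same order.

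\begin{theorem}[Denoising of Long Distances]
\label{thm:denoise}
Under Assumption \ref{ass:noise}, run Algorithm \ref{alg:main} with $1\le r\le N-2$ and $\eta=\epsilon/\sqrt r$. With probability at least $1-1/N$, all pairs $u\ne v$ satisfy
\[
d(u,v)\le U(u,v)\le d(u,v)+\delta_r(u,v)+\frac{16\epsilon}{\sqrt r}.
\]
In particular, in a deterministic environment all distances greater than $5r$ are recovered to within $16\epsilon/\sqrt r$, and rounding down recovers them exactly if $r>256\epsilon^2$.
\end{theorem}

The proof uses two lemmas. The first controls the noise in the averages that the algorithm reads. The second is deterministic and shows that one of the proposed sets is good, although individual entries of $q$ may be inaccurate.

\begin{lemma}[Concentration of Averages]
\label{lem:conc}
With probability at least $1-1/N$, both of the following hold:
\begin{enumerate}
\item[(i)] $|\xi(A,B)|\le\eta$ for all $r$-sets $A,B\subseteq\state$.
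\item[(ii)] $|\xi(u,X)+\xi(X,v)|\le2\eta$ for every pair $u\ne v$ and every set $X=X_{ab}$ proposed for that pair.
\end{enumerate}
\end{lemma}

\begin{proof}
The average $\xi(A,B)$ has $r^2$ coefficients equal to $r^{-2}$. By \eqref{eq:chernoff}, it exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2r^2/(2\sigma^2))=2N^{-9r/2}$. There are at most $N^{2r}$ choices of $(A,B)$, so (i) fails with probability at most $2N^{-5/2}$.

For (ii), fix $u,v,a,b$ and condition on the errors in $\state'\times\state'$. This determines $X_{ab}$, if it is defined. The $2r$ errors $\xi(u,x)$ and $\xi(x,v)$ with $x\in X_{ab}$ belong to distinct entries outside $\state'\times\state'$, and each has coefficient $1/r$. The conditional failure probability is thus at most $2\exp(-\eta^2r/\sigma^2)=2N^{-9}$. A union bound over $u,v,a,b$ gives $2N^{-5}$. Finally, $2N^{-5/2}+2N^{-5}\le1/N$.
\end{proof}

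\begin{lemma}[Existence of a Good Proposal]
\label{lem:proposal}
If (i) holds, then for every $u\ne v$ the linear program is feasible, and some proposed set $X$ satisfies
\[
d(u,X)+d(X,v)\le d(u,v)+\delta_r(u,v)+12\eta.
\]
\end{lemma}

\begin{proof}
By (i), the restriction of $d$ to $\state'$ is feasible, and the chosen solution $q$ satisfies
\begin{equation}
\label{eq:transfer}
|q(A,B)-d(A,B)|\le2\eta\qquad\text{for all $r$-sets }A,B\subseteq\state'.
\end{equation}
Let $A_1,\dots,A_5$ attain the minimum in \eqref{eq:detour}, and put $W=\sum_{i=1}^4d(A_i,A_{i+1})$. Define
\[
F(a,b)=q(A_1,a)+q(a,A_3)+q(A_3,b)+q(b,A_5).
\]
The average of $F$ over $a\in A_2$ and $b\in A_4$ equals $\sum_{i=1}^4q(A_i,A_{i+1})$, which is at most $W+8\eta$ by \eqref{eq:transfer}. Fix $a,b$ with $F(a,b)\le W+8\eta$, and let $X=X_{ab}$.

Among all $r$-sets of $\state'$, the set $X$ minimizes $q(a,X)+q(X,b)$, so it does at least as well as $A_3$. Together with the triangle inequality for $q$, this gives
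\[
q(A_1,X)+q(X,A_5)\le q(A_1,a)+q(a,X)+q(X,b)+q(b,A_5)\le F(a,b).
\]
The left side involves only pairs of $r$-sets, so \eqref{eq:transfer} applies again and yields
\[
d(A_1,X)+d(X,A_5)\le W+12\eta.
\]
By the triangle inequality for $d$,
\[
d(u,X)+d(X,v)\le d(u,A_1)+W+12\eta+d(A_5,v)=d(u,v)+\delta_r(u,v)+12\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:denoise}]
Assume (i) and (ii). Every proposed set satisfies
\[
D(u,X)+D(X,v)\ge d(u,X)+d(X,v)-2\eta\ge d(u,v)-2\eta,
\]
so $U(u,v)\ge d(u,v)$. The set given by Lemma \ref{lem:proposal} has $D(u,X)+D(X,v)\le d(u,v)+\delta_r(u,v)+14\eta$, which proves the upper bound. The last statement follows because $\delta_r$ vanishes on routes of length greater than $5r$, and deterministic distances are integers.
\end{proof}

We now turn this estimate into a planning guarantee.

\begin{theorem}[Improved Excess Cost]
\label{thm:upper}
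Let Assumption \ref{ass:noise} hold. In each case below there is a planner that, with probability at least $1-1/N$, achieves the stated guarantee simultaneously for all tasks having a route of length $L\ge K$.
\begin{enumerate}
\item[(a)] If $K\ge\max\{30,\,40\epsilon^{2/3}\}$, the plan is admissible and has excess at most $400M\epsilon/\sqrt K$.
\item[(b)] If $K\ge2560\epsilon^2+12$ and $d$ is integer-valued, as in every deterministic environment, the plan is admissible and has excess zero. The running time is $N^{O(1+\epsilon^2)}$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Pessimistic Search]
\label{lem:search}
Suppose that $U\ge d$ on all pairs of distinct states. Let $x_0,\dots,x_L$ be a route from $s$ to $g$ with $U(x_i,x_j)\le j-i+\Delta$ whenever $j-i\ge5r+1$. If an integer $k$ satisfies $10r+2\le k\le\min\{L,K-\Delta\}$, then $\textsc{Search}(U)$ returns an admissible plan with excess at most $\lceil L/k\rceil\Delta$.
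\end{lemma}

\begin{proof}
Cut the route into $n=\lceil L/k\rceil$ pieces whose lengths differ by at most one. Since $k/2\le L/n\le k$, each length lies between $5r+1$ and $k$. The cut points form a path in the search graph of weight at most $L+n\Delta$. The returned path weighs no more. Since $U\ge d$, its hops have true length at most $K$, and its true cost is at most its weight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $N\ge K+1$, since otherwise there is no such task. Then $r\le N-2$ for both choices of $r$ below. We work on the event of Theorem \ref{thm:denoise}.

For (a), take $r=\lfloor K/30\rfloor\ge K/60$ and $k=\lfloor K/2\rfloor\ge10r+2$. Then
\[
\Delta=16\epsilon/\sqrt r\le124\epsilon/\sqrt K\le K/2,
\]
so Lemma \ref{lem:search} applies. Since $\lceil L/k\rceil\le3.1M$, the excess is at most $400M\epsilon/\sqrt K$.

For (b), take $r=\lfloor256\epsilon^2\rfloor+1$, so that $16\epsilon/\sqrt r<1$. The table $\lfloor U\rfloor$ is still at least $d$, and it equals $d$ on pairs joined by a route of length at least $5r+1$. Apply Lemma \ref{lem:search} to this table with $\Delta=0$ and $k=K$.
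\end{proof}

\subsection{A matching lower bound}

The rate and both thresholds of Theorem \ref{thm:upper} are optimal up to constants, even in reversible environments and with unlimited computation.

\begin{theorem}[Unavoidable Excess Cost]
\label{thm:lower}
There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $L$ be an integer with $4K\le L\le\sqrt N$, and let the off-diagonal errors be independent $\mathcal N(0,\sigma^2)$ variables with $K\le c\epsilon^2$. For every planner there are a deterministic reversible environment with $N$ states and a task of length $L$ such that, with probability at least $1-4N^{-1/5}$, the plan is inadmissible or has excess at least
\[
cM\epsilon/\sqrt K.
\]
If also $K\le c\epsilon^{2/3}$, then with the same probability the plan is inadmissible.
\end{theorem}

The environment consists of many parallel shortest paths. Changing between them is costly, and the critic does not reveal which states share a path. Put $c=1500^{-2}$ and
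\[
\tau=\min\Big\{K,\Big\lfloor\frac{\epsilon}{1500\sqrt K}\Big\rfloor\Big\}\ge1.
\]

We first build a tree $T$. Its \emph{spine} is the path $0,1,\dots,L$. At each spine node that is a multiple of $\tau$, attach a \emph{tooth}, which is a path of $\tau$ edges ending in a \emph{tip}. The multiples of $4K$ on the spine, together with $L$, are \emph{gates}. Tips and gates are \emph{shared} nodes, and all others are \emph{private}. So far $T$ has at most $3L$ nodes.

Take $w=\lfloor N/(3L)\rfloor$ copies of $T$ and identify all copies of each shared node. Attach a path of further shared nodes at $0$, regarded as part of $T$, to bring the number of states to exactly $N$. Actions move along the edges of this graph. The task is $s=0$, $g=L$, so $d(s,g)=L$.

The states above a private node $p$ are named $(p,1),\dots,(p,w)$. State $(p,i)$ belongs to copy $\chi_p(i)$, where the $\chi_p$ are independent uniform permutations. The planner may know everything except the labeling $\chi=(\chi_p)_p$. Two states are \emph{matched} if they lie above distinct private nodes and belong to the same copy.

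\begin{lemma}[Effect of a Swap]
\label{lem:swap}
If $\chi'$ is obtained from $\chi$ by exchanging the copies of two states above one private node, then
\[
\sum_{u,v}\big(d_\chi(u,v)-d_{\chi'}(u,v)\big)^2\le1152K\tau^2\le\frac{\sigma^2\ln N}{200}.
\]
\end{lemma}

\begin{proof}
Let $u,v$ lie above the nodes $p,p'$, and let $d_T$ be the distance in $T$. Every path projects to a walk in $T$ and can change copies only at a shared node. Hence
\[
d_\chi(u,v)=
\begin{cases}
d_T(p,p')&\text{if $u,v$ belong to a common copy},\\[2pt]
\min_{y\text{ shared}}\,[d_T(p,y)+d_T(y,p')]&\text{otherwise}.
\end{cases}
\]
Here a shared state belongs to every copy. Each private node is within $2\tau$ of a tip, so the two expressions differ by at most $4\tau$. They coincide if the path from $p$ to $p'$ in $T$ contains a gate.

From a private node, one can reach at most $4K$ spine nodes and at most $4K/\tau+1$ teeth without meeting a gate. These contain at most $8K+\tau\le9K$ private nodes. An entry changed by the swap joins one of the two swapped states, in either order, to a state above one of these nodes in one of the two affected copies. So at most $2\cdot2\cdot9K\cdot2=72K$ entries change, each by at most $4\tau$. This proves the first inequality. The second follows from $K\tau^2\le\sigma^2\ln N/500^2$.
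\end{proof}

A planner needs only a few matched pairs and may look for them anywhere. Showing that $\chi$ cannot be recovered is therefore not enough. We show that not even one matched pair can be found.

\begin{lemma}[Matched Pairs Are Hidden]
\label{lem:hidden}
For $N\ge N_0$ and uniform $\chi$, any randomized rule that reads $D$ and outputs an ordered pair of states outputs a matched pair with probability at most $2N^{-1/5}$.
\end{lemma}

\begin{proof}
Let $\Prob_\chi$ be the law of $D$ and the rule's random choices under $\chi$, and let $\Prob$ be its average over $\chi$. Suppose that $\chi$ and $\chi'$ differ by a swap. Under $\Prob_\chi$, the log-likelihood ratio of $\Prob_\chi$ to $\Prob_{\chi'}$ is Gaussian with mean $\mu^2/2$ and variance $\mu^2$, where $\mu^2\le(\ln N)/200$ by Lemma \ref{lem:swap}. It exceeds $(\ln N)/5$ with probability at most
\[
\exp\big(-100\,(1/5-1/400)^2\ln N\big)\le N^{-3}.
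\]
Consequently every event $O$ satisfies
\begin{equation}
\label{eq:change}
\Prob_\chi(O)\le N^{1/5}\,\Prob_{\chi'}(O)+N^{-3}.
\end{equation}

Fix states $u,v$ above distinct private nodes, and let $O_{uv}$ be the event that the rule outputs $(u,v)$. For each $\chi$ that matches $u$ with $v$, and each of the $w-1$ other states $v'$ above the same node as $v$, form $\chi'$ by swapping $v$ and $v'$. The map $(\chi,v')\mapsto\chi'$ is injective, since $v'$ is the unique state above that node that $\chi'$ matches with $u$. Sum \eqref{eq:change} over all $(\chi,v')$, and divide by $w-1$ and by the total number of labelings. We obtain
\[
\Prob(O_{uv}\text{ and $u,v$ are matched})\le\frac{N^{1/5}}{w-1}\,\Prob(O_{uv})+N^{-3}.
\]
The events $O_{uv}$ are disjoint, so summing over $u,v$ bounds the success probability by $N^{1/5}/(w-1)+1/N$. Since $L\le\sqrt N$, we have $w-1\ge N^{2/5}$ for large $N$.
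\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $h(u)\in\{0,\dots,L\}$ be the spine node nearest to the projection of $u$ in $T$. This function does not depend on $\chi$. It changes by one along spine edges and is constant along all other edges. The excess of a plan is therefore a sum of nonnegative terms,
\begin{equation}
\label{eq:slack}
\sum_i\big[d(z_i,z_{i+1})-(h(z_{i+1})-h(z_i))\big].
\end{equation}

There are $\lfloor M/4\rfloor\ge M/8$ spine intervals of length $4K$ between consecutive gates. For such an interval, with midpoint $y$, call the first hop with $h(z_i)<y\le h(z_{i+1})$ its \emph{critical hop}. Outputting this hop is a rule of the kind in Lemma \ref{lem:hidden}. By Markov's inequality, with probability at least $1-4N^{-1/5}$ at least half of the intervals have a critical hop that is not matched. This probability is an average over $\chi$, so the same bound holds for some fixed $\chi$.

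Suppose that this event occurs and the plan is admissible. Midpoints are at least $4K$ apart, so distinct intervals have distinct critical hops. Consider a shortest path realizing an unmatched critical hop. It contains a shared state, either as an endpoint or where it changes copies. Its $h$-values stay within $K$ of the midpoint, so that shared state is a tip. The path also meets the spine, because its endpoints have different $h$-values. It thus uses at least $\tau$ tooth edges and contributes at least $\tau$ to \eqref{eq:slack}.

If $\tau=K$, such a hop has length at least $K+1$, contradicting admissibility. This is the case in particular when $K\le c\epsilon^{2/3}$. Otherwise $\tau\ge\epsilon/(3000\sqrt K)$, and the excess is at least $M\tau/16\ge cM\epsilon/\sqrt K$.
\end{proof}

The same example shows that the rate in Theorem \ref{thm:denoise} is optimal for $\epsilon^{2/3}\lesssim r\lesssim\epsilon^2$. Two states above the spine nodes $K$ and $2K$ are at distance $K$ if matched, and at distance between $K+2\tau$ and $3K$ otherwise. An estimator with error below $\tau$ on all distances in $[K,3K]$ would identify a matched pair. By Lemma \ref{lem:hidden}, this can happen with probability at most $2N^{-1/5}$.

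\subsection{Polynomial-time planners}

We now take errors that satisfy the uniform bound of \cite{yu} with certainty.

\begin{assumption}[Bounded Independent Errors]
\label{ass:bounded}
The errors are independent, have mean zero, and satisfy $|\xi(u,v)|\le\epsilon_V$.
\end{assumption}

By Hoeffding's lemma, Assumption \ref{ass:noise} then holds with $\sigma=\epsilon_V$. Theorem \ref{thm:upper} gives excess $O(M\epsilon_V\sqrt{(\ln N)/K})$, and excess zero for integer distances once $K\gtrsim1+\epsilon_V^2\ln N$. Our hardness result uses the planted clique conjecture; see \cite{bb} for a survey of the evidence for it.

\begin{assumption}[Planted Clique Conjecture]
\label{ass:pc}
For every constant $\alpha\in(0,1/2)$, no randomized polynomial-time test distinguishes the following two distributions with a fixed positive advantage for all large $N$: the random graph $G(N,1/2)$, and the same graph with a clique added on $\lceil N^{1/2-\alpha}\rceil$ uniformly chosen vertices.
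\end{assumption}

\begin{theorem}[Sharp Polynomial-Time Excess]
\label{thm:poly}
Consider tasks with a route of length $L$, under Assumption \ref{ass:bounded}.
\begin{enumerate}
\item[(a)] If $K\ge2\epsilon_V+1$, then $\textsc{Search}(D+\epsilon_V)$ always returns an admissible plan, and its expected excess is at most
\[
\Big\lceil\frac{L}{\lfloor K-2\epsilon_V\rfloor}\Big\rceil\epsilon_V.
\]
This is $(1+o(1))M\epsilon_V$ when $M\to\infty$ and $K/(1+\epsilon_V)\to\infty$.
\item[(b)] Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,1)$. Let $\epsilon_V,K,L$ be positive integers, computable in time polynomial in $N$, with $\epsilon_V\le K$, $L\le N^{1/2-\alpha}$ and $M/\ln N\to\infty$. Under Assumption \ref{ass:pc}, no polynomial-time planner returns, on every such instance with $N$ large, an admissible plan of excess at most $(1-\gamma)M\epsilon_V$ with probability at least $\gamma$.
\end{enumerate}
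\end{theorem}

For (b), we hide the optimal routes inside a set $Q\subseteq\state$. Let $h:\state\to\{0,\dots,L\}$ assign each state to a \emph{layer}. Call a pair $(u,v)$ \emph{forward} if $h(u)<h(v)$, and \emph{fast} if in addition $u,v\in Q$.

\begin{lemma}[An Environment with Hidden Routes]
\label{lem:env}
For every $b\ge1$ there is a communicating GMDP with unit step costs in which, for all $u\ne v$,
\begin{equation}
\label{eq:planted}
d(u,v)=|h(u)-h(v)|+b\cdot\mathbf 1[(u,v)\text{ is not fast}].
\end{equation}
\end{lemma}

\begin{proof}
Let $f(u,v)$ be the right side of \eqref{eq:planted}, with $f(u,u)=0$. It is at least one off the diagonal. It satisfies the triangle inequality because being fast is a transitive relation. Take one action for each state. At $u\ne v$, action $v$ moves to $v$ with probability $1/f(u,v)$ and otherwise stays at $u$. Action $u$ stays at $u$.

Repeating action $g$ reaches $g$ in expected time $f(u,g)$. Conversely, any action $v\ne u$ decreases $f(\cdot,g)$ in expectation by $(f(u,g)-f(v,g))/f(u,v)\le1$. By optional stopping, no policy reaches $g$ in smaller expected time.
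\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
For (a), the table $U=D+\epsilon_V$ satisfies $d\le U\le d+2\epsilon_V$. Fix a division of the route into $n=\lceil L/\lfloor K-2\epsilon_V\rfloor\rceil$ pieces of length at most $K-2\epsilon_V$. The cut points always form a path in the search graph, and its expected weight is $L+n\epsilon_V$. The returned plan is admissible, and its true cost is at most the weight of this path.

For (b), suppose that such a planner exists. We construct a test for a planted clique $Q$ of size $\lceil N^{1/2-\alpha/2}\rceil$ in a graph $G$ on $\state$. Fix a division of $\state$ into $L+1$ layers whose sizes differ by at most one. For $u\ne v$, compute
\[
D(u,v)=|h(u)-h(v)|+
\begin{cases}
0&\text{if $(u,v)$ is forward and $uv$ is an edge of $G$},\\
2\epsilon_V&\text{if $(u,v)$ is forward and $uv$ is not an edge},\\
\epsilon_V&\text{if $(u,v)$ is not forward}.
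\end{cases}
\]
Put $t=\lceil3\log_2N\rceil$ and $B=\lceil t/\gamma\rceil$. Run the planner, stopping it at its polynomial time bound, for every $s$ in layer $0$ and every $g$ in layer $L$. Whenever a returned plan has at least $B$ distinct states, split them into groups of size between $B$ and $2B$. Accept if some group contains a clique of $G$ on $t$ vertices. A group has at most $2^{2B}=N^{O(1/\gamma)}$ subsets, so the test runs in polynomial time.

If $G\sim G(N,1/2)$, it contains a $t$-clique with probability at most $N^t2^{-t(t-1)/2}=o(1)$. The test therefore accepts with probability $o(1)$.

Now let $Q$ be planted. It meets every layer except with probability at most $(L+1)\exp(-|Q|/(2L+2))=o(1)$. Condition on such a $Q$, and take the environment of Lemma \ref{lem:env} with $b=\epsilon_V$. The error $D-d$ is zero on fast pairs and on pairs that are not forward. The remaining entries are determined by distinct unplanted edges, so their errors are independent and uniform on $\{-\epsilon_V,\epsilon_V\}$. Thus Assumption \ref{ass:bounded} holds.

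Choose $s,g\in Q$ in the first and last layers. Taking one state of $Q$ per layer gives a route of length $L$. With probability at least $\gamma$, the plan for this task is admissible and has excess at most $(1-\gamma)M\epsilon_V$. Delete its hops of length zero. The layer differences along the plan add up to at least $L$, so by \eqref{eq:planted} at most $(1-\gamma)M$ hops are not fast. Every state of the plan outside $Q$ starts such a hop.

On the other hand, each hop crosses at most $K$ layers, so the plan has at least $M$ distinct states. At least a fraction $\gamma$ of them therefore lie in $Q$. For large $N$ we have $M\ge B$, and some group contains at least $\gamma B\ge t$ states of $Q$. The test accepts with probability at least $\gamma-o(1)$, contradicting Assumption \ref{ass:pc}.
\end{proof}

\subsection{Discussion}
\label{sec:discussion}

Theorems \ref{thm:upper} and \ref{thm:poly} apply to the same instances. For example, take $\epsilon_V=1$, $K=\lceil\ln^2N\rceil$ and $L=\lfloor N^{1/3}\rfloor$. The distances \eqref{eq:planted} are integers, so an optimal plan can be found in time $N^{O(\ln N)}$. Under Assumption \ref{ass:pc}, a polynomial-time planner loses $(1-o(1))M$ steps in the worst case. For efficient planners, the critic's share of \eqref{eq:yu} thus has the right form, and its best coefficient is one.

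The upper bounds tolerate bias and imperfect control. Suppose that each entry also has a fixed bias of size at most $\beta$. Replacing $\eta$ by $\eta+\beta$ preserves Lemma \ref{lem:conc}, so the bound in Theorem \ref{thm:denoise} grows by $16\beta$. If the low-level policy loses at most $\epsilon_\pi$ per hop, add $\epsilon_\pi$ to each edge weight of the search graph. The proof of Lemma \ref{lem:search} then bounds the total extra cost by $\lceil L/k\rceil(\Delta+\epsilon_\pi)$.

Some randomness in the errors is necessary. In Lemma \ref{lem:env}, take $b=2\epsilon_V\ge1$ and nearly equal layers, and let $Q$ consist of $s$, $g$ and one uniformly random state of each other layer. The table with off-diagonal entries $|h(u)-h(v)|+\epsilon_V$ has error at most $\epsilon_V$ and is independent of $Q$. A plan whose hops cross at most $K<L$ layers has at least $M$ forward hops, each fast with probability $O(L/N)$. Its expected excess is at least $2(1-O(L/N))M\epsilon_V$.

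The results have three limitations. A critic trained by bootstrapping generally has correlated errors, which our upper bounds cover only through the bias term. The lower bounds concern planners that read the critic alone, and not agents that also inspect transitions. Finally, the environments in Theorem \ref{thm:poly}(b) have moves of random duration away from the optimal routes. We do not prove computational hardness for fully deterministic unit-cost environments.

\section{Related Work}

\subsection{Subgoal planning with learned values}
The closest result in reinforcement learning is the bound \eqref{eq:yu} of Yu \cite{yu}, which uses only the largest error of the critic. Subgoals are also chosen from value estimates in \cite{ris}, and the restriction to nearby subgoals is the adjacency constraint of \cite{hrac}. Our \textsc{Search} routine is a pessimistic form of the thresholded graph search of Eysenbach, Salakhutdinov and Levine \cite{sorb}. Park et al.\ \cite{hiql} use independent Gaussian value errors, scaled with distance, to compare a flat and a hierarchical policy on a line. These works study particular methods, while our bounds concern the best use that any planner can make of the critic.

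\subsection{The triangle inequality in value learning}
Quasimetric reinforcement learning \cite{qrl} imposes the triangle inequality on the critic. It also shows that every quasimetric is an optimal cost function, and Lemma \ref{lem:env} uses a unit-cost version of this observation. Transitive RL \cite{trl} builds long-range values by composing two shorter ones. Algorithm \ref{alg:main} uses both ideas, in order to remove noise from a given table.

\subsection{Denoising distances}
Recovery of distances from noisy pairwise observations was studied for manifolds by Fefferman, Ivanov, Lassas and Narayanan \cite{filn}, and for geodesic probability spaces by Fefferman, Marty and Ren \cite{fmr}. Huang, Jiradilok and Mossel go beyond the volumetric barrier on manifolds \cite{hjm1}. They also treat general metric measure spaces, with a lower bound derived from block models \cite{hjm2}. Several of these works allow nonlinear observation models, which we do not. They rely on smooth geometry or on small balls containing many sample points.

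Theorem \ref{thm:denoise} requires neither, and it allows asymmetric distances and an arbitrary set of points. For additive noise it also covers the case of dense balls. If $r$ states other than $u,v$ lie within $\rho$ of $u$ in both directions, taking all five sets in \eqref{eq:detour} equal to them gives $\delta_r(u,v)\le10\rho$. To our knowledge, an error bound that decreases with the distance, and exact recovery of all long distances in an arbitrary directed graph, are new.

\subsection{Planted structures and computational gaps}
Several of our tools come from high-dimensional statistics. Controlling all submatrix averages is the basis of scan tests \cite{bi}. Leaving a vertex out of a preliminary fit is a standard refinement device in community detection \cite{gao}. Our additional step is Lemma \ref{lem:proposal}, which extracts a short list of waypoint sets from a fit that is accurate only on average. Ding, Wu, Xu and Yang \cite{ding} determine recovery thresholds for a hidden nearest-neighbor ring, and their lower bound also swaps vertices. There the unknown object is a relabeling of one known graph, whereas our upper bound allows any geometry. Planted clique hardness of submatrix detection is due to Ma and Wu \cite{mawu}, and the reduction in Theorem \ref{thm:poly} follows that tradition.

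\section{Conclusion}

Under independent errors, the price that anticipation pays for an imperfect critic can be reduced by a factor of order $\sqrt K$ in the Gaussian case. It disappears once $K$ reaches the order of the squared error, and neither statement can be improved beyond constants. The gain comes from using many waypoints to measure one distance. For bounded errors and tasks with a route, the planted clique conjecture implies that efficient planners still pay one critic error per subgoal. It remains open whether this barrier persists in deterministic unit-cost environments, and which correlations among the errors still permit denoising.

\end{document}
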